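\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\HH}{\mathsf h}
\newcommand{\PP}{\mathsf P}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\title{Strictly Replicable Realizable Learning with Few Labels:\\
The Exact Example--Label Region\\ and the Known-Marginal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
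\maketitle

\begin{abstract}
A strictly replicable learner usually returns the identical hypothesis on two independent samples when its seed is reused. Zhang showed that, for classes of size $M$ and an unknown marginal, realizable learning under this requirement takes $\Theta(((\log M)^2/\rho^2+\log(1/\delta))/\eps)$ labeled examples. We strengthen this theorem by showing that, among the same number of examples, only
\[
\Theta\left(\frac M\eps\log\Bigl(1+\frac1{M\rho}\Bigr)\log^{3/2}(2+M\rho)
+\frac{\log(1/\delta)}\eps\right)
\]
need labels. The learner is proper and passive, and its two runs share no data. The label count is optimal up to absolute constants for every $M$ and all small $\eps,\delta,\rho$, even among improper learners that are told the marginal. This determines the whole region of feasible example and label budgets. It also gives the known-marginal minimax rate for every relation between $M$ and $\rho$, which Zhang left open. Neither of the two previously known envelopes is tight. The upper bound flattens distances where hypotheses are crowded. The lower bound applies a divergence argument to a sparse family of randomized thresholds.
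\end{abstract}
\tableofcontents

\section{Introduction}
Impagliazzo, Lei, Pitassi, and Sorrell \cite{ILPS} call a learner $\rho$-replicable if two runs, with independent data and a common seed, give different outputs with probability at most $\rho$. Larsen, Mathiasen, Pabbaraju, and Svendsen \cite{LMPS} asked what this costs in realizable PAC learning of a class with $M$ members. Zhang \cite[Theorem 3.1]{Z} answered that, with error $\eps$ and failure probability $\delta$, the worst-case number of labeled examples has order
\begin{equation}\label{eq:nstar}
n_*=\frac1\eps\left(\frac{(\log M)^2}{\rho^2}+\log\frac1\delta\right).
\end{equation}

The number of examples cannot be lowered. However, a labeled example informs the learner about both the marginal and the target, and \eqref{eq:nstar} does not say which kind of information is expensive. How many of the $n_*$ examples must be labeled?

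The answer was not known even with unlimited unlabeled data. For a learner that is given the marginal, Zhang \cite[Section 3.4]{Z} bounded the term that replaces $(\log M)^2/\rho^2$ from below and from above, respectively, by constant multiples of
\begin{equation}\label{eq:envelopes}
\max_{(k+1)^d\le M}dk\log\Bigl(1+\frac{\sqrt d}{k\rho}\Bigr)
\qquad\text{and}\qquad
\min\Bigl\{\frac{(1+\log M)^{3/2}}\rho,\ M\log\frac1\rho\Bigr\}.
\end{equation}
Closing this gap is stated there as an open problem.

\paragraph{Resolution of the label question.}
Put
\begin{equation}\label{eq:mstar}
\ell=\log(2+M\rho),\qquad
\Lambda=M\log\Bigl(1+\frac1{M\rho}\Bigr)\ell^{3/2},\qquad
m_*=\frac1\eps\left(\Lambda+\log\frac1\delta\right).
\end{equation}
Theorem~\ref{thm:main} shows that $n$ examples, $m$ of them labeled, suffice for all classes of size $M$ exactly when $n\gtrsim n_*$ and $m\gtrsim m_*$. One learner attains both minima, so there is no trade-off between the two resources. Zhang's theorem is the case $m=n$.

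The table evaluates the bounds for fixed $\eps,\delta$ and growing $M$, up to constants. In the third row the true rate lies strictly between the two envelopes.
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lcccc@{}}
\toprule
$\rho$ & Labels in \eqref{eq:nstar} & Lower in \eqref{eq:envelopes} & Upper in \eqref{eq:envelopes} & Optimal labels $\Lambda$\\
\midrule
constant & $\log^2M$ & $\bigl(\frac{\log M}{\log\log M}\bigr)^{3/2}$ & $\log^{3/2}M$ & $\log^{3/2}M$\\
$M^{-1/2}$ & $M\log^2M$ & $\sqrt M$ & $\sqrt M\log^{3/2}M$ & $\sqrt M\log^{3/2}M$\\
$(\log M)/M$ & $M^2$ & $\frac M{\log M}$ & $M\sqrt{\log M}$ & $\frac{M(\log\log M)^{3/2}}{\log M}$\\
$1/M$ & $M^2\log^2M$ & $M$ & $M\log M$ & $M$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Three difficulties and how we handle them.}
The first difficulty is that labels locate the target poorly when many hypotheses are close to it. We pass each distance through a monotone map that is flat wherever distances to hypotheses accumulate. A large estimation error is then likely only where the map absorbs it. With $N$ labels, the map removes total length at most $(8M/N)\log(1+1/(M\rho))$. Keeping this below $\eps$ accounts for the first two factors of $\Lambda$.

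The second difficulty is that these maps depend on fine features of the marginal, which differ between two samples. We define each map as a running maximum. The first-order condition at the maximizer then bounds the total effect of deleting observations. Targets with few neighbors are treated at smaller scales, and a final smoothing step damps the noise of those scales.

The third difficulty concerns the lower bound. A product of $d$ threshold chains of length $k$ spends $d\log k$ of the available $\log M$ on the positions of the thresholds. We let only a few chains move, and we replace their thresholds by windows of independent random labels. These labels blur the positions as much as many moving chains would, with far fewer hypotheses.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=.4em]
\item \textbf{Optimal examples and optimal labels at once.}
For an unknown marginal, a proper learner uses $O(n_*)$ examples and $O(m_*)$ labels (Theorem~\ref{thm:main}). Compared with \eqref{eq:nstar}, the replication term of the label count falls by a factor $\Omega(\sqrt{\log M}/\rho)$ in all cases. For fixed $M$ it falls from $\rho^{-2}$ to $\log(1/\rho)$.
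\item \textbf{The exact known-marginal rate.}
The known-marginal minimax rate is $\Theta(m_*)$, and uniform marginals attain it (Theorem~\ref{thm:known}). For $\rho\ge1/M$ the replication term is $\log^{3/2}(2+M\rho)/(\eps\rho)$, so the effective class size is $M\rho$.
\item \textbf{A lower bound with no logarithmic loss.}
At fixed small $\rho$, our construction needs $\Omega((\log M)^{3/2}/\eps)$ labels under a uniform marginal (Proposition~\ref{prop:soft}). This removes the $\log\log M$ losses in \cite{LMPS,Z}. The proof needs no isoperimetric inequality.
\end{enumerate}

\paragraph{Reading order.}
Section~\ref{sec:model} gives the model and the three results we import. Section~\ref{sec:modules} states the two theorems and then describes each construction, followed by its guarantee. All proofs are in the appendices, which open with an index.

\paragraph{Related work.}
The closest work is \cite{Z}, which sharpened the finite-class learners of Bun et al.\ \cite{BGH} and Banihashem et al.\ \cite{BBE}. We take from it truncated-power weights, their analysis by deleting observations, the control-variate risk estimate, and the use of an active layer of mass $\Theta(\eps)$ in hard instances. The lower bound on the total number of examples is also Zhang's. The rank-dependent balls and contracted tree edges of that paper are precursors of our flattening. They assume a known marginal, and were shown there to give the optimal randomized rate for $\rho\le1/(16M^2)$ and for VC dimension one.

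Hopkins, Impagliazzo, and Ye \cite{HIY} study semi-replicable learning, in which both runs receive the \emph{same} unlabeled sample. They obtain nearly tight agnostic bounds. Our runs have independent unlabeled samples, so replicability keeps its original meaning. The corresponding question for differential privacy was studied by Beimel, Nissim, and Stemmer \cite{BNS}.

Several of our tools adapt older ideas. The running maximum is the device of Riesz's rising sun lemma \cite{Riesz}. Adapting to the growth of balls is familiar from random metric partitions \cite{FRT}. Lemma~\ref{lem:mix} is a form of the principle that a channel of small Hellinger diameter contracts divergences \cite{OP}. Our lower bound belongs to the fingerprinting family \cite{BUV}, which was brought to replicability in \cite{BGH} and is phrased through divergences of vector fields in \cite{LT}. Its latent experiment resembles the many-coin problem of Hopkins et al.\ \cite{HIKLY}.

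\section{Model and notation}\label{sec:model}
Fix $M\ge2$ and a class $H$ of at most $M$ measurable Boolean functions on a space $X$. In the upper bounds we list $H$ with repetitions so that it has exactly $M$ entries. Sums and cardinalities then count entries. For a finite measure $\mu$ on $X$, write $d_\mu(f,h)=\mu\{f\ne h\}$.

\begin{definition}[Replicable learning with two budgets]
A sample with budget $(n,m)$, where $m\le n$, consists of independent $X_1,\dots,X_n\sim p$ and the labels $h^*(X_1),\dots,h^*(X_m)$. A learner $A$ is \emph{valid} if, for all marginals $p$ and all $h^*\in H$,
\[
\Pr[d_p(A(S;r),h^*)>\eps]\le\delta,\qquad
\Pr[A(S;r)\ne A(S';r)]\le\rho .
\]
The samples $S,S'$ and the seed $r$ are independent, and the seed is the learner's only randomness. Outputs are compared as functions on all of $X$.
\end{definition}

With $m=n$ this is the unknown-marginal model of \cite{Z}. A \emph{known-marginal} learner may depend on $p$, receives only labeled examples, and must meet both conditions for that $p$ and all $h^*\in H$. As in \cite{Z}, $N^{K,*}(M)$ is its optimal sample size in the worst case over $|H|\le M$ and $p$. The quantity $N^{K\text{-unif},*}(M)$ allows only uniform marginals on finite domains. Our lower bounds permit improper outputs and hold for
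\begin{equation}\label{eq:domain}
0<\eps\le1/16,\qquad 0<\delta,\rho\le10^{-3}.
\end{equation}

Logarithms are natural, and $\lesssim$ hides an absolute constant. We write $\HH(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Recall that $\TV\le\HH\le\sqrt2$, that $\HH^2$ is jointly convex, and that a Markov kernel cannot increase $\HH$. Apart from Chernoff bounds and the orthogonal decomposition of functions on a product space, we use the following three results.

\begin{fact}[Correlated sampling; see \cite{AS} or {\cite[Lemma D.1]{Z}}]\label{fact:cs}
On any finite set there is a rule that turns a distribution $P$ and a random seed into a draw from $P$, such that the draws from any $P,Q$ with a common seed differ with probability at most $2\TV(P,Q)$.
\end{fact}

\begin{fact}[Efron--Stein, applied to each coordinate; {\cite[Section 3.1]{BLM}}]\label{fact:es}
Let $F$ be a bounded vector-valued function of independent $X_1,\dots,X_n$, and let $F'$ be an independent copy. If each $F^j$ is a function of the variables other than $X_j$, then $\E\|F-F'\|_2^2\le2\sum_j\E\|F-F^j\|_2^2$.
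\end{fact}

\begin{fact}[Zhang {\cite[Theorem 3.2]{Z}}]\label{fact:z}
For each $d\ge1$ there is a class of size $2^d$ on which, in the range \eqref{eq:domain}, every valid learner with budget $(n,n)$ has $n\gtrsim d^2/(\eps\rho^2)$.
\end{fact}

\section{Statistical modules and their guarantees}\label{sec:modules}
\subsection{The feasible region: minimize both budgets together}

\begin{theorem}[Exact example--label region]\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for every $M\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $\eps,\delta,\rho\in(0,1)$, every class of size at most $M$ has a proper valid learner with budget $(n,m)$, where $n\le Cn_*$ and $m\le Cm_*$.
\item In the range \eqref{eq:domain}, if every class of size at most $M$ has a valid learner with budget $(n,m)$, then $n\ge cn_*$ and $m\ge cm_*$.
\end{enumerate}
\end{theorem}

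\begin{theorem}[Exact known-marginal rate]\label{thm:known}
For every $M\ge2$, in the range \eqref{eq:domain},
\[
N^{K\text{-}\mathrm{unif},*}(M)\asymp N^{K,*}(M)\asymp
\frac M\eps\log\Bigl(1+\frac1{M\rho}\Bigr)\log^{3/2}(2+M\rho)+\frac{\log(1/\delta)}\eps .
\]
\end{theorem}
Appendix~\ref{app:final} derives both theorems from the three propositions below.

\subsection{Known marginals: flatten distances where hypotheses crowd}\label{sec:known}
Let $C_0$ be a sufficiently large absolute constant, and set
\[
N=\lceil C_0m_*\rceil,\qquad \sigma=\eps/10,\qquad L=2+\log M .
\]
The learner has levels $i=0,\dots,I$. Their exponents, radii, size bounds, and crowding thresholds are
\begin{gather*}
k_i=2^{i+2}\ell,\qquad s_0=\sigma,\qquad s_i=\sigma k_i^{-4}\quad(i\ge1),\\
b_0=M,\qquad b_{i+1}=Me^{-k_i},\qquad \omega_i=b_i\rho .
\end{gather*}
Here $I$ is the last index with $b_I\ge1$. Note that $k_i>2$, $\sum_i1/k_i\le1$, and $s_{i+1}\le s_i/16$. Also $\omega_i<1$ for $i\ge1$. Fix a finite measure $\mu$ and write $d=d_\mu$.

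\paragraph{Flattened scores.}
At level $i$, for $y\in\R^H$, define
\begin{equation}\label{eq:flat}
K(z)=\frac2{1+\omega_ie^{N|z|/2}},\qquad
G_y(t)=t-\sum_{h\in H}\int_{-\infty}^{t-y_h}K(z)\,dz,\qquad
\psi_y(t)=\max_{t'\le t}G_y(t').
\end{equation}
The function $G_y$ is continuously differentiable, with $G_y'\le1$ and $G_y(t)\le t$. Hence the maximum is attained, $\psi_y$ is nondecreasing and $1$-Lipschitz, and $G_y(t)\le\psi_y(t)\le t$. For a candidate $f$, take $y=(d(f,h))_{h\in H}$. If $x\in\R$ is an estimate of the risk of $f$, its score is
\begin{equation}\label{eq:score}
a_{i,f}(x)=\frac6{s_i}\bigl(\psi_y(s_i)-\psi_y(x\wedge s_i)\bigr)
=\frac6{s_i}\bigl(\psi_y(s_i)-\psi_y(x)\bigr)_+ .
\end{equation}
A positive score requires $x<s_i$.

\paragraph{Power laws with abstention.}
For $a\in[0,\infty)^H$ and $k\ge2$, let $\PP_k(a)$ be the distribution on $H\cup\{\bot\}$ proportional to the weights
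\[
w_f=a_f^k/M,\qquad w_\bot=(1-Z)_+^2,\qquad\text{where } Z=\sum_{f\in H}w_f .
\]
For a center $c\in H$, let $Q_c=\PP_L(a)$ with $a_f=3(1-d(c,f)/\sigma)_+$. Here $w_c\ge1$, so $Q_c$ never abstains. It is Zhang's truncated-power law on the ball of radius $\sigma$ around $c$.

\paragraph{The cascade.}
Suppose we are given estimates $x_{i,f}$ and a default hypothesis. Draw independently from the laws $\PP_{k_i}\bigl((a_{i,f}(x_{i,f}))_f\bigr)$ for $i=0,\dots,I$. Let $c$ be the first draw other than $\bot$, or the default if all levels abstain. Then draw from $Q_c$. The \emph{cascade law} is the distribution of this last draw.

The \emph{reference law} $R(\mu)$ is the cascade law with the exact risks $x_{i,f}=d(f,h^*)$ and default $h^*$. We write $P_i$ for its law at level $i$. The reference law appears only in the analysis.

\paragraph{Use of the labels.}
Let $\mu$ be a probability measure, and take two blocks of $N$ labeled examples from it. Let $g$ be the first hypothesis consistent with the first block. On the second block compute the control variate of \cite{Z},
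\[
\xi_f=\frac1N\sum_{j=1}^N\bigl[\ind\{f(X_j)\ne h^*(X_j)\}-\ind\{f(X_j)\ne g(X_j)\}\bigr].
\]
Let $\widetilde R$ be the cascade law with default $g$ and estimates
\[
x_{i,f}=d(f,g)+\ind\{\omega_i>1\}\,\xi_f .
\]
The learner computes $\widetilde R$ and applies Fact~\ref{fact:cs} once, to this distribution.

\begin{proposition}[Estimating the reference law]\label{prop:label}
For every probability measure $\mu$ and every $h^*\in H$, we have $\E\TV(\widetilde R,R(\mu))\le\rho/8$. With probability at least $1-\delta/2$, every $f$ in the support of $\widetilde R$ has $d_\mu(f,h^*)\le\eps/2$.
\end{proposition}
The proof is in Appendix~\ref{app:label}.

\subsection{Unknown marginals: treat the sample as the population}\label{sec:unknown}
Take $m=2N$ and $n=\max\{2N,\lceil C_0n_*\rceil\}$. Let $\mu$ be the empirical measure of $X_1,\dots,X_n$. Use the seed to draw independent uniform indices $j_1,\dots,j_{2N}\in[n]$. By a fixed rule, choose a permutation $\pi$ of $[n]$ that maps all of them into $[2N]$. The points $X_{\pi(j_1)},\dots,X_{\pi(j_{2N})}$ are then labeled. Run the learner of Section~\ref{sec:known} on these points with the measure $\mu$, using an independent part of the seed.

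The two runs now aim at different reference laws. The next result says that these laws are close.

\begin{proposition}[Stability of the reference law]\label{prop:pool}
Fix $p$ and $h^*\in H$. If $\mu,\mu'$ are the empirical measures of two independent samples of size $n$ from $p$, then $\E\TV(R(\mu),R(\mu'))\le\rho/4$.
\end{proposition}
The proof is in Appendix~\ref{app:pool}.

\subsection{Sparse soft thresholds: hide positions behind random labels}\label{sec:soft}
Fix positive integers $D,k,w,J$ with $w\le k$ and $J\le(D+1)/2$. For $\eps\le1/16$, put $q=1/\lfloor1/(8\eps)\rfloor$, so that $8\eps\le q\le\min\{16\eps,1/2\}$. The marginal is uniform on $[1/q]\times[D]\times[k]$. All hypotheses vanish outside the first layer. That layer has mass $q$, and we view it as $D$ rows of $k$ points.

Let $\varphi(z)$ equal $0$ for $z\le0$, $\sin^2(\pi z/2)$ on $[0,1]$, and $1$ for $z\ge1$. For $t\in[0,k+w]^D$, let $\Pi_t$ be the law of a random hypothesis with independent bits
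\[
\Pr[h(1,i,x)=1]=\varphi\bigl((t_i-x)/w\bigr).
\]
Row $i$ is all zero when $t_i=0$ and all one when $t_i=k+w$. In these two cases we call it \emph{hard}. In general a row consists of ones, then at most $w$ random bits, then zeros. Call $t$ \emph{admissible} if at most $J$ rows are not hard. The class $H(D,k,w,J)$ is the union of the supports of $\Pi_t$ over admissible $t$. Each target is a fixed Boolean function, so the problem is realizable.

\begin{proposition}[Soft-threshold obstruction]\label{prop:soft}
Let $\eps\le1/16$ and $\delta\le1/32$. If a known-marginal learner for $H(D,k,w,J)$ is valid with $m$ examples, then
\[
\Bigl(1-\frac q{Dk}\Bigr)^m\le\max\Bigl\{16\rho,\ \frac{80\rho k}{\sqrt{Jw}}\Bigr\}.
\]
In the range \eqref{eq:domain}, for every $M\ge2$, one can choose $D,k,w,J$ so that the class has at most $M$ members and every valid learner has $m\gtrsim m_*$.
\end{proposition}
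The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}
The cost $(\log M)^2/(\eps\rho^2)$ of replicable realizable learning can be paid in unlabeled examples. Once it is paid, the worst-case number of labels is the same as for a learner that knows the marginal, and \eqref{eq:mstar} gives that number for all $M$ and all small $\rho$. These statements concern the worst class of a given size, and our learner enumerates the class. We do not determine the feasible region of an individual class or give an algorithm with running time polynomial in $\log M$.

\appendix
\section{Proof map and result index}
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Role & Depends on\\
\midrule
Lemma~\ref{lem:par} & Inequalities between parameters & \\
Lemma~\ref{lem:power} & Perturbing a power law & \\
Lemma~\ref{lem:mix} & Smoothing damps small scales & \\
Lemma~\ref{lem:stop} & Some level never abstains & \ref{lem:par}\\
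Lemma~\ref{lem:flat} & Flat intervals absorb label noise & \\
Proposition~\ref{prop:label} & Label analysis & \ref{lem:par}, \ref{lem:power}, \ref{lem:stop}, \ref{lem:flat}\\
Lemma~\ref{lem:del} & Deleting observations at one level & \ref{lem:par}, \ref{lem:power}\\
Proposition~\ref{prop:pool} & Unlabeled analysis & \ref{fact:es}, \ref{lem:mix}, \ref{lem:del}\\
Lemma~\ref{lem:avg} & Replication across random targets & \\
Proposition~\ref{prop:soft} & Label lower bound & \ref{lem:avg}\\
\bottomrule
\end{tabular}
\end{center}

\section{Parameters and perturbation estimates}
Throughout, $\Gamma=10^4$. In Appendices B--D, constants hidden by $\lesssim$ do not depend on $C_0$.

\begin{lemma}[Parameter inequalities]\label{lem:par}
If $C_0$ is large enough, the following hold for $0\le i\le I$.
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=3.2em]
\item $Ns_i\ge\Gamma b_i\log(1+1/\omega_i)$.
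\item $Ns_i\ge\Gamma k_i$ and $Me^{-Ns_i/2}\le\omega_i$.
\item If $\omega_i\le1$, then $Ns_i\ge\Gamma k_i^2b_i$. If $\omega_0>1$, then $Ns_0\ge\Gamma k_0\sqrt\ell/\rho$.
\item $N\sigma\ge\Gamma\log(4M/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $B_i=b_i\log(1+1/(b_i\rho))$. This expression increases with $b_i$, and $b_i\ge1$, so $B_i\ge\log(1+1/\rho)\ge\log2$. We claim that
\begin{equation}\label{eq:master}
Ns_0\gtrsim C_0k_0^{3/2}B_0,\qquad Ns_i\gtrsim C_0k_i^2B_i\quad(i\ge1).
\end{equation}
The first bound holds because $\Lambda=\ell^{3/2}B_0$. For the second, let $\kappa=k_{i-1}\ge4\ell$. Then $\log(1+1/(M\rho))\ge1/(1+M\rho)\ge e^{-\kappa/4}$. Using $1+e^\kappa z\le e^\kappa(1+z)$ and $k_i=2\kappa$, we get
\[
B_i\le Me^{-\kappa}\Bigl(\kappa+\log\Bigl(1+\frac1{M\rho}\Bigr)\Bigr)
\le(1+\kappa)e^{-3\kappa/4}B_0\lesssim k_i^{-6}B_0 .
\]
Since $Ns_i=Ns_0k_i^{-4}$, this proves \eqref{eq:master}, and (P1) follows.

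Next, \eqref{eq:master} gives $Ns_i\gtrsim C_0k_i\log(1+1/\rho)\gtrsim C_0(k_i+\log(1/\rho))$. This implies (P2), because $\log(M/\omega_i)\le k_i+\log(1/\rho)$. With $i=0$ it also implies (P4), because $\log(4M)\le k_0+\log(1/\rho)$ and $N\sigma\gtrsim C_0\log(1/\delta)$.

For (P3), if $\omega_i\le1$ then $B_i\ge b_i\log2$. If moreover $i=0$, then $k_0\le4\log3$, so $k_0^{3/2}\gtrsim k_0^2$. If $\omega_0>1$, then $B_0\ge(\log2)/\rho$. In each case \eqref{eq:master} gives the claim.
\end{proof}

\begin{lemma}[Power-law perturbation]\label{lem:power}
For $a\in[0,\infty)^H$ and $k\ge2$ there is a probability vector $\nu$ on $H$, depending only on $a$ and $k$, with the following property. For every $a'\in[0,\infty)^H$, writing $\eta_f=e^{k|a_f-a_f'|}-1$,
\[
\TV(\PP_k(a),\PP_k(a'))\le9\sum_f\nu_f\eta_f,\qquad
\HH^2(\PP_k(a),\PP_k(a'))\le60\sum_f\nu_f\eta_f^2 .
\]
In particular, if $k|a_f-a'_f|\le1$ for all $f$, then $\HH^2\le240k^2\sum_f\nu_f(a_f-a_f')^2$.
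\end{lemma}
\begin{proof}
Take $\nu_f=(w_f+1/M)/(1+Z)$. Let $\bar a_f=\max\{a_f,1\}$. For real $j\ge1$, convexity gives
\[
|(a_f')^j-a_f^j|\le(\bar a_f+|a_f-a'_f|)^j-\bar a_f^{\,j}\le\bar a_f^{\,j}\bigl(e^{j|a_f-a'_f|}-1\bigr).
\]
Apply this with $j=k$ and $j=k/2$, and use $\bar a_f^{\,k}/M\le(1+Z)\nu_f$:
\[
\sum_{f\in H}|w_f-w'_f|\le(1+Z)\sum_f\nu_f\eta_f,\qquad
\sum_{f\in H}\Bigl(\sqrt{w_f}-\sqrt{w'_f}\Bigr)^2\le(1+Z)\sum_f\nu_f\eta_f^2 .
\]
We have $|w_\bot-w'_\bot|\le2|Z-Z'|$ and $|\sqrt{w_\bot}-\sqrt{w'_\bot}|\le2|\sqrt Z-\sqrt{Z'}|$. Including $\bot$ therefore multiplies the two sums by at most $3$ and $5$. The total weight satisfies $Z+(1-Z)_+^2\ge\max\{Z,3/4\}\ge(1+Z)/3$. Finally, every norm satisfies $\bigl\|v/\|v\|-v'/\|v'\|\bigr\|\le2\|v-v'\|/\|v\|$. Apply this to the weights in $\ell_1$ and to their square roots in $\ell_2$. The last assertion uses $e^z-1\le2z$ on $[0,1]$.
\end{proof}

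One consequence, valid for every finite measure $\mu$, is
\begin{equation}\label{eq:Qlip}
\HH(Q_c,Q_{c'})\le50L\,d_\mu(c,c')/\sigma .
\end{equation}
Indeed, the two score vectors differ by at most $3d_\mu(c,c')/\sigma$ in each coordinate. If this is at most $1/L$, the lemma applies. Otherwise the right side exceeds $\sqrt2$.

\begin{lemma}[Mixtures of nearby laws]\label{lem:mix}
Let $(T_c)$ be finitely many distributions with $\HH(T_c,T_{c'})\le\Delta$ for all $c,c'$. For distributions $P,P'$ on their indices,
\[
\HH\Bigl(\sum_cP(c)T_c,\ \sum_cP'(c)T_c\Bigr)\le3\Delta\,\HH(P,P').
\]
\end{lemma}
\begin{proof}
Any distributions $U,V$ satisfy $\HH^2(U,V)\le\sum(U-V)^2/(U+V)\le2\HH^2(U,V)$, where terms with zero denominator are omitted. Let $U,V$ be the two mixtures. Put $\bar P=(P+P')/2$, $\bar T=(U+V)/2$, and $\gamma_c=(P(c)-P'(c))^2/\bar P(c)$. Then $\sum_c\gamma_c\le4\HH^2(P,P')$.

Since $U-V=\sum_c(P(c)-P'(c))(T_c-\bar T)$, Cauchy--Schwarz gives, pointwise,
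\[
(U-V)^2\le\sum_c\gamma_c\bigl(\sqrt{T_c}-\sqrt{\bar T}\bigr)^2\cdot
\sum_c\bar P(c)\bigl(\sqrt{T_c}+\sqrt{\bar T}\bigr)^2 .
\]
The second factor is at most $4\bar T=2(U+V)$. Hence $\HH^2(U,V)\le2\sum_c\gamma_c\HH^2(T_c,\bar T)$. By convexity $\HH^2(T_c,\bar T)\le\Delta^2$, so $\HH^2(U,V)\le8\Delta^2\HH^2(P,P')$.
\end{proof}

\section{Flattening and the label upper bound}\label{app:label}
Here $\mu$ is a fixed probability measure, and $B(s)=\{f\in H:d(f,h^*)\le s\}$.

\begin{lemma}[Some level never abstains]\label{lem:stop}
There is an $i\le I$ with $P_i(\bot)=0$.
\end{lemma}
\begin{proof}
Suppose that $|B(3s_i)|\le b_i$. Take $f\in B(s_i/4)$ and $y_h=d(f,h)$. We bound the sum subtracted in $G_y(s_i)$. At most $b_i$ entries have $y_h\le2s_i$. Direct integration gives
\[
\int_\R K(z)\,dz=\frac8N\log\Bigl(1+\frac1{\omega_i}\Bigr),
\]
so these entries contribute at most $s_i/8$ by (P1). Each other entry contributes at most $\int_{-\infty}^{-s_i}K\le4e^{-Ns_i/2}/(N\omega_i)$. By (P2), their total is at most $4/N\le s_i/8$. Thus $\psi_y(s_i)\ge3s_i/4$, whereas $\psi_y(d(f,h^*))\le s_i/4$. The reference score of $f$ is therefore at least $3$.

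It follows that level $i$ has $Z\ge|B(s_i/4)|e^{k_i}/M=|B(s_i/4)|/b_{i+1}$. If $P_i(\bot)>0$, then $Z<1$, and so
\[
|B(3s_{i+1})|\le|B(s_i/4)|<b_{i+1}.
\]
The supposition holds for $i=0$. If every level could abstain, induction would give $|B(s_I/4)|<b_{I+1}<1$. This is impossible, since the ball contains $h^*$.
\end{proof}

\begin{lemma}[Flat intervals absorb the error of a consistent hypothesis]\label{lem:flat}
Fix a level $i$ and $f\in H$. Put $x=d(f,h^*)$ and $\alpha=d(g,h^*)$. There is a number $\tau\ge0$, not depending on the sample, such that
\begin{align}
|a_{i,f}(x')-a_{i,f}(x)|&\le\frac6{s_i}(|x'-x|-\tau)_+&&\text{for all }x'\in\R,\label{eq:absorb}\\
\Pr[\alpha>\tau+z]&\le\omega_ie^{-Nz/2}&&\text{for all }z\ge0.\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
Let $y_h=d(f,h)$. The set $\{t:G_y'(t)\ge0\}$ is closed and nonempty. Let $t$ be a point of it nearest to $x$, and put $\tau=|t-x|$. Then $G_y$ is nonincreasing on $[x-\tau,x+\tau]$, so $\psi_y$ is constant there. Since $\psi_y$ is $1$-Lipschitz, \eqref{eq:absorb} follows.

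At $t$ we have $\sum_hK(t-y_h)\le1$. Whenever $K(z)\le1$, we have $\omega_ie^{N|z|/2}\ge1$ and hence $K(z)\ge e^{-N|z|/2}/\omega_i$. Thus $\sum_he^{-N|t-y_h|/2}\le\omega_i$. The triangle inequality gives $|t-y_h|\le\tau+d(h,h^*)$, so
\[
\sum_he^{-Nd(h,h^*)/2}\le\omega_ie^{N\tau/2}.
\]
A hypothesis $h$ is consistent with the first block with probability at most $e^{-Nd(h,h^*)}$. A union bound over those with $d(h,h^*)>\tau+z$ gives
\[
\Pr[\alpha>\tau+z]\le e^{-N(\tau+z)/2}\sum_he^{-Nd(h,h^*)/2}\le\omega_ie^{-Nz/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:label}]
Fix $i$ and $f$, and use the notation of Lemma~\ref{lem:flat}. Let $Y=x_{i,f}-x$ be the error of the learner's estimate. Put $\lambda=6k_i/s_i$ and $W=(\alpha-\tau)_+$. We apply Lemma~\ref{lem:power} with the reference scores as $a$ and the learner's scores as $a'$. By \eqref{eq:absorb},
\[
\eta_f\le e^{\lambda(|Y|-\tau)_+}-1 .
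\]
Integrating \eqref{eq:tail} gives, for $0\le u\le N/4$,
\begin{equation}\label{eq:mgf}
\E[e^{uW}-1]\le\int_0^\infty ue^{uz}\omega_ie^{-Nz/2}\,dz\le\frac{4u\omega_i}N .
\end{equation}

\emph{Levels with $\omega_i\le1$.} Here $|Y|=|d(f,g)-d(f,h^*)|\le\alpha$, and $\lambda\le N/4$ by (P2). By \eqref{eq:mgf} and (P3),
\[
\E\eta_f\le\frac{24k_ib_i\rho}{Ns_i}\le\frac{24\rho}{\Gamma k_i}.
\]

\emph{Level zero with $\omega_0=M\rho>1$.} Now $\ell>1$. Condition on $g$. The summands of $\xi_f$ are independent, lie in $[-1,1]$, and have mean $x-d(f,g)$. They vanish where $g=h^*$, so their second moment is at most $\alpha$. Put $\theta=N/(2\sqrt\ell)\le N$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\E[e^{\pm\theta Y}\mid g]\le e^{\theta^2\alpha/N}$. Since $\theta\ge\theta^2/N$,
\[
\E e^{\theta(|Y|-\tau)}\le2\E e^{\theta^2(\alpha-\tau)/N}\le2\E e^{NW/(4\ell)}
\le2\bigl(\E e^{NW/4}\bigr)^{1/\ell}\le2(1+M\rho)^{1/\ell}\le2e .
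\]
The third step is Jensen's inequality and the fourth is \eqref{eq:mgf}. By (P3), $\lambda/\theta\le12\rho/\Gamma\le1$. Convexity gives $e^{\lambda z}-1\le(\lambda/\theta)(e^{\theta z}-1)$ for $z\ge0$. Hence $\E\eta_f\le2e\lambda/\theta\le66\rho/\Gamma$.

\emph{Summing over levels.} The vector $\nu$ of Lemma~\ref{lem:power} is not random, so expectations pass through that lemma. Couple the two cascades optimally at each level, independently across levels. If all draws agree, both cascades select the same center, because by Lemma~\ref{lem:stop} the default is not reached. Both use the same laws $Q_c$. Therefore
\[
\E\TV(\widetilde R,R(\mu))\le\frac{9\rho}\Gamma\Bigl(66+24\sum_i\frac1{k_i}\Bigr)\le\frac{810\rho}\Gamma\le\frac\rho8 .
\]

\emph{Accuracy.} Let $\widehat\alpha$ be the fraction of the second block that $g$ mislabels. Then $|\xi_f|\le\widehat\alpha$ for every $f$. A possible center $c$ either equals $g$ or has $x_{i,c}<\sigma$ for some $i$, so $d(c,g)\le\sigma+\widehat\alpha$. Every possible output is thus within $2\sigma+\widehat\alpha+\alpha$ of $h^*$. A union bound gives $\Pr[\alpha>\sigma]\le Me^{-N\sigma}$. Given $\alpha\le\sigma$, the Chernoff bound gives $\Pr[\widehat\alpha>2\sigma]\le e^{-N\sigma/3}$. By (P4) these sum to at most $\delta/2$. Outside the two events, the distance is at most $5\sigma=\eps/2$.
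\end{proof}

\section{Stability under a fresh unlabeled sample}\label{app:pool}
Fix $X_1,\dots,X_n$ with empirical measure $\mu$. Let $\mu^j$ be $\mu$ with the mass $1/n$ of the $j$th observation removed, without renormalizing. A superscript $j$ marks an object built from $\mu^j$ with all parameters unchanged. For a law $F$ that depends on the measure, put
\[
\En(F)=\Bigl(\sum_{j=1}^n\HH^2(F,F^j)\Bigr)^{1/2}.
\]

\begin{lemma}[Deletion bounds]\label{lem:del}
For every sample, every level $i$, and every $c\in H$,
\[
\En(P_i)\lesssim\frac{k_i}{\sqrt{ns_i}},\qquad \En(Q_c)\lesssim\frac L{\sqrt{n\sigma}} .
\]
\end{lemma}
\begin{proof}
Fix $f$ and write $s=s_i$. Let $y_h=d_\mu(f,h)$ and $v_{jh}=\ind\{f(X_j)\ne h(X_j)\}$. Then $y_h^j=y_h-v_{jh}/n$ and $\sum_jv_{jh}=ny_h$.

Fix $t\le s$, and let $t_0\le t$ attain the maximum that defines $\psi_y(t)$. Then $G_y'(t_0)\ge0$, that is,
\begin{equation}\label{eq:foc}
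\sum_hK(t_0-y_h)\le1 .
\end{equation}
The function $\log K$ is $(N/2)$-Lipschitz and $n\ge2N$, so a shift by at most $1/n$ changes $K$ by a factor of at most two. Also $G_{y^j}\le G_y$ everywhere. Consequently
\begin{equation}\label{eq:delpsi}
0\le\psi_y(t)-\psi_{y^j}(t)\le G_y(t_0)-G_{y^j}(t_0)\le\frac2n\sum_hv_{jh}K(t_0-y_h).
\end{equation}
By \eqref{eq:foc}, this is at most $2/n$ for each $j$. Its sum over $j$ is at most $2\sum_hy_hK(t_0-y_h)$. In the last sum, entries with $y_h\le2s$ contribute at most $2s$, again by \eqref{eq:foc}. An entry with $y_h>2s$ contributes at most
\[
\frac2{\omega_i}\,y_he^{-N(y_h-s)/2}\le\frac{4s}{\omega_i}e^{-Ns/2}\le\frac{4s}M .
\]
Here we used (P2) and the fact that $ze^{-Nz/2}$ decreases for $z\ge2/N$. The differences in \eqref{eq:delpsi} therefore sum to at most $12s$.

Let $x=y_{h^*}$ and $x^j=y^j_{h^*}$. Apply the preceding bounds at $t=s$ and at $t=x\wedge s$, neither of which depends on $j$. The remaining change in \eqref{eq:score} comes from
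\[
|\psi_{y^j}(x\wedge s)-\psi_{y^j}(x^j\wedge s)|\le\frac{v_{jh^*}}n\,\ind\{x\le s+1/n\}.
\]
This is at most $1/n$, and its sum over $j$ is at most $s+1/n\le2s$. The reference scores $a_f$ and $a_f^j$ thus satisfy
\[
\max_j|a_f-a_f^j|\le\frac{30}{ns},\qquad\sum_j|a_f-a_f^j|\le156,\qquad
\sum_j(a_f-a_f^j)^2\le\frac{4680}{ns}.
\]
By (P2), $k_i|a_f-a_f^j|\le1$. Sum the last assertion of Lemma~\ref{lem:power} over $j$. Since $\nu$ does not depend on $j$, we obtain $\En(P_i)^2\lesssim k_i^2/(ns)$.

For $Q_c$, a deletion changes the score of $f$ by at most $3/(n\sigma)$, which is at most $1/L$ by (P4). A change requires $f(X_j)\ne c(X_j)$ and $d_\mu(c,f)\le\sigma+1/n$, so it occurs for at most $2n\sigma$ indices. The squared changes sum to at most $18/(n\sigma)$, and the same lemma gives the second bound.
\end{proof}

The bound on $\En(P_i)$ worsens as $s_i$ shrinks. The final draw from $Q_c$ compensates for this.

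\begin{proof}[Proof of Proposition~\ref{prop:pool}]
For $0\le i\le I+1$, let $U_i^j$ be the cascade law with level laws $P_0^j,\dots,P_{i-1}^j,P_i,\dots,P_I$, final laws $Q_c^j$, and default $h^*$. Then $U_{I+1}^j=R(\mu^j)$.

The laws $R(\mu)$ and $U_0^j$ use the same distribution of the center, and this distribution does not depend on $j$. Convexity and Lemma~\ref{lem:del} give
\[
\sum_j\HH^2(R(\mu),U_0^j)\le\max_c\En(Q_c)^2\lesssim\frac{L^2}{n\sigma}.
\]
Data processing gives $\HH(U_0^j,U_1^j)\le\HH(P_0,P_0^j)$.

Now let $1\le i\le I$. The cascades $U_i^j$ and $U_{i+1}^j$ are identical before level $i$. By convexity it suffices to compare them conditionally on reaching that level. They are then the mixtures $\sum_cP_i(c)T_c$ and $\sum_cP_i^j(c)T_c$, with $c$ ranging over the union of the two supports. Here $T_c=Q_c^j$ for $c\in H$. The law $T_\bot$ is a mixture of laws $Q_{c'}^j$, where $c'$ is $h^*$ or lies in the support of a later level.

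Every center involved is within $d_{\mu^j}$-distance $s_i$ of $h^*$. This holds because a positive score requires risk below the radius of its level, the radii decrease, and $d_{\mu^j}\le d_\mu$. By \eqref{eq:Qlip} and convexity, the laws $T_c$ have pairwise Hellinger distance at most $100Ls_i/\sigma$. Lemma~\ref{lem:mix} yields
\[
\HH(U_i^j,U_{i+1}^j)\le\frac{300Ls_i}\sigma\,\HH(P_i,P_i^j).
\]
Use the triangle inequality for $\HH$ and then Minkowski's inequality over $j$. Since $k_0\lesssim L$ and $\sqrt{s_i/\sigma}=k_i^{-2}$ for $i\ge1$,
\[
\En(R)\lesssim\frac{L+k_0}{\sqrt{n\sigma}}+\sum_{i=1}^I\frac{Ls_i}\sigma\cdot\frac{k_i}{\sqrt{ns_i}}
\lesssim\frac L{\sqrt{n\sigma}}\Bigl(1+\sum_{i\ge1}\frac1{k_i}\Bigr)\lesssim\frac{\log M}{\sqrt{n\eps}}\le\frac\rho{\sqrt{C_0}} .
\]
This holds for every sample. Apply Fact~\ref{fact:es} to $F=\sqrt{R(\mu)}$ and $F^j=\sqrt{R(\mu^j)}$. With $\TV\le\HH$ and Jensen's inequality, we get $\E\TV(R(\mu),R(\mu'))\lesssim\rho/\sqrt{C_0}$. For large $C_0$ this is at most $\rho/4$.
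\end{proof}

\section{The soft-threshold lower bound}\label{app:lower}
Fix a valid known-marginal learner $A$ for $H(D,k,w,J)$ that uses $m$ examples. The domain is finite, so there are finitely many possible outputs $f$. Let $\vartheta=(1-q/(Dk))^m$ be the probability that a given point is not sampled. For admissible $t$ and a seed $r$, define
\[
p_f(t,r)=\Pr_{h\sim\Pi_t,\,S}[A(S;r)=f],\qquad
\beta(t,r)=\sum_fp_f(t,r)\bigl(1-p_f(t,r)\bigr),
\]
where $S$ is labeled by $h$. Thus $\beta$ is the disagreement probability of two runs with \emph{independent} targets from $\Pi_t$. Validity concerns only runs with a common target, but it controls $\beta$ as well.

\begin{lemma}[Replication across random targets]\label{lem:avg}
For every admissible $t$, we have $\E_r\beta(t,r)\le\bar\beta$, where $\bar\beta=2\rho/\vartheta$.
\end{lemma}
\begin{proof}
Fix $r$. For sample locations $\mathbf x$, let $e_{\mathbf x}(h)$ be the standard basis vector indexed by the output on $\mathbf x$ labeled by $h$. Put $V(h)=\E_{\mathbf x}e_{\mathbf x}(h)$ and
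\[
\gamma=\E_{h,\mathbf x}\|e_{\mathbf x}(h)-V(h)\|_2^2=1-\E_h\|V(h)\|_2^2 .
\]
This is the disagreement probability for a common target $h\sim\Pi_t$, so $\E_r\gamma\le\rho$.

Write $V=\sum_UV_U$ for the orthogonal (Hoeffding) decomposition under the product law $\Pi_t$, where $U$ ranges over sets of points. The function $e_{\mathbf x}$ depends only on the bits at $\mathbf x$. Its component on $U$ is therefore zero unless all points of $U$ are sampled. A nonempty $U$ contains an unsampled point with probability at least $\vartheta$. By orthogonality,
\[
\gamma\ge\vartheta\sum_{U\ne\emptyset}\E_h\|V_U\|_2^2=\vartheta\Var(V),
\qquad\text{where }\Var(V)=\E_h\|V\|_2^2-\|\E_hV\|_2^2 .
\]
Hence $\beta=1-\|\E_hV\|_2^2=\gamma+\Var(V)\le2\gamma/\vartheta$. Now average over $r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:soft}]
For the first assertion we may assume $\vartheta>16\rho$, so that $\bar\beta<1/8$. Let $\chi(p)=3p^2-2p^3$. On $[0,1]$,
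\begin{equation}\label{eq:chi}
\chi'(p)=6p(1-p),\qquad|\chi(p)-p|\le p(1-p).
\end{equation}
Define
\[
\zeta_i(f)=\frac2k\sum_{x=1}^kf(1,i,x)-1\in[-1,1],\qquad
F_i(t)=\E_r\sum_f\chi(p_f(t,r))\,\zeta_i(f).
\]
Each $p_f$ is multilinear in the bit probabilities, and $\varphi$ is continuously differentiable. The derivatives below therefore exist and are bounded uniformly in $r$. We estimate the divergence of $F$ from both sides.

\emph{Replicability makes the divergence small.} Let $T$ be a set of $J$ rows, and suppose that all other rows of $t$ are hard. A bit with probability $0$ or $1$ has $\varphi'=0$ and contributes nothing to any derivative. Thus
\[
\partial_ip_f=\E_{h\sim\Pi_t}\bigl[(V_f(h)-\tfrac12)Z_i(h)\bigr],\qquad Z_i(h)=\partial_i\log\Pi_t(h),
\]
where $V_f(h)\in[0,1]$ is coordinate $f$ of the vector $V(h)$ above. The variables $Z_i$ are independent and centered. On $(0,1)$ we have $(\varphi')^2/(\varphi(1-\varphi))=\pi^2$. Each of the at most $w$ random bits in row $i$ therefore adds $\pi^2/w^2$ to the variance of $Z_i$, and $\E Z_i^2\le\pi^2/w$. For every $f$, Cauchy--Schwarz gives
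\[
\Bigl|\sum_{i\in T}\zeta_i(f)\,\partial_ip_f\Bigr|
\le\frac12\Bigl(\E\Bigl(\sum_{i\in T}\zeta_i(f)Z_i\Bigr)^2\Bigr)^{1/2}\le\frac\pi2\sqrt{J/w}.
\]
By \eqref{eq:chi}, $\sum_f\chi'(p_f)=6\beta$. Lemma~\ref{lem:avg} then gives
\begin{equation}\label{eq:divup}
\sum_{i\in T}\partial_iF_i(t)\le3\pi\bar\beta\sqrt{J/w}.
\end{equation}

\emph{Accuracy makes the divergence large.} For a hard row, let $\varsigma_i(t)=1$ if $t_i=k+w$ and $\varsigma_i(t)=-1$ if $t_i=0$. Then $\varsigma_i\zeta_i(f)=1-2\,\mathrm{err}_i$, where $\mathrm{err}_i$ is the fraction of row $i$ that $f$ mislabels. For every target, the output of $A$ satisfies
\[
\E\sum_{i=1}^D\mathrm{err}_i\le D(\eps/q+\delta)\le5D/32 .
\]
Over any set of at least $D/2$ hard rows of an admissible $t$, the average of $\E\,\mathrm{err}_i$ is thus at most $5/16$. By \eqref{eq:chi} and Lemma~\ref{lem:avg}, replacing $\chi(p_f)$ by $p_f$ changes $F_i$ by at most $\bar\beta$. So the average of $\varsigma_i(t)F_i(t)$ over such a set is at least $3/8-\bar\beta\ge1/4$.

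Choose $T$ uniformly among the sets of $J$ rows. Choose the coordinates of $t$ independently: uniform on $[0,k+w]$ for rows in $T$, and uniform on $\{0,k+w\}$ for the others. Choose $i$ uniformly in $T$. Let $t'$ be $t$ with coordinate $i$ replaced by an independent uniform element of $\{0,k+w\}$. Integrating over $t_i$ gives
\[
\E\,\partial_iF_i(t)=\frac2{k+w}\,\E[\varsigma_i(t')F_i(t')].
\]
Given $T'=T\setminus\{i\}$, the law of $t'$ does not depend on $i$. Given $(T',t')$, the index $i$ is therefore uniform among the $D-J+1\ge D/2$ rows outside $T'$, all of which are hard. Hence $\E[\varsigma_i(t')F_i(t')]\ge1/4$. Since $w\le k$,
\[
\E\sum_{i\in T}\partial_iF_i(t)\ge\frac J{4k}.
\]
Comparison with \eqref{eq:divup} gives $\sqrt{Jw}\le12\pi k\bar\beta=24\pi k\rho/\vartheta$. As $24\pi<80$, the first assertion follows. We now choose the parameters, assuming \eqref{eq:domain}.

\emph{The case $M\rho\ge16$.} Take
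\[
D=\lfloor\log_{16}(M\rho)\rfloor,\qquad k=\Bigl\lfloor\frac{\sqrt D}{250\rho}\Bigr\rfloor\ge4,\qquad
w=\min\{k,D\},\qquad J=\lfloor D/w\rfloor .
\]
Then $D/2\le Jw\le D$. Either $J=1$ or $J\le D/4$, so the parameters are allowed. If $w=k$, the class has at most $\binom DJ2^{D-J}2^{Jk}\le8^D$ members. Otherwise $w=D$ and $J=1$. A member is then specified by one row, the values of the other rows, the position of a window, and the bits in the window. This gives at most $D2^{D-1}k2^D\le8^Dk$ members. In both cases the size is at most $8^Dk\le16^D/\rho\le M$.

The first assertion gives $\vartheta\le\max\{16\rho,80\sqrt2/250\}<1/2$. Since $\vartheta\ge1-mq/(Dk)$,
\[
m\ge\frac{Dk}{2q}\gtrsim\frac{D^{3/2}}{\eps\rho}\gtrsim\frac{\ell^{3/2}}{\eps\rho}\ge\frac\Lambda\eps .
\]

\emph{The case $M\rho<16$.} Here we recover the threshold-chain bound of \cite[Theorem 3.7]{Z}. Take $D=J=w=1$ and $k=\min\{M-1,\lfloor1/(250\rho)\rfloor\}\gtrsim M$. The class consists of $k+1\le M$ thresholds. Since $q/k\le1/2$, the first assertion gives $e^{-2mq/k}\le\vartheta\le80\rho k$. Using $1/(k\rho)\ge250$ and $\ell\le\log18$,
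\[
m\ge\frac k{2q}\log\frac1{80\rho k}\gtrsim\frac M\eps\log\Bigl(1+\frac1{k\rho}\Bigr)\gtrsim\frac\Lambda\eps .
\]

\emph{The confidence term.} In both cases the class contains the two targets that are constant on the first layer. They are at distance $q>2\eps$, so no output is accurate for both. Their samples coincide when the layer is missed. Hence $2\delta\ge(1-q)^m\ge e^{-2qm}$, and $m\gtrsim\log(1/\delta)/\eps$. Together with the preceding bounds this gives $m\gtrsim m_*$.
\end{proof}

\section{Proofs of the main theorems}\label{app:final}
We have $1\lesssim\Lambda\le\ell^{3/2}/\rho\lesssim(\log M)^2/\rho^2$. So $1\lesssim m_*\lesssim n_*$, and the budgets of Section~\ref{sec:modules} satisfy $2N=O(m_*)$ and $n=O(n_*)$.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Run the learner of Section~\ref{sec:known} with $\mu=p$. Proposition~\ref{prop:label} gives accuracy. With Fact~\ref{fact:cs} and the triangle inequality through $R(p)$, it also bounds the disagreement probability by $2(\rho/8+\rho/8)<\rho$. Thus $N^{K,*}(M)\le2N$. Proposition~\ref{prop:soft} gives $N^{K,*}(M)\ge N^{K\text{-unif},*}(M)\gtrsim m_*$.
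\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Use the learner of Section~\ref{sec:unknown}. Given the indices $j_1,\dots,j_{2N}$, the sequence $(X_{\pi(j)})_{j\le n}$ is still an independent sample from $p$. It is therefore independent of the indices, and its empirical measure is $\mu$. It follows that, conditionally on $\mu$, the $2N$ selected points are independent draws from $\mu$. Proposition~\ref{prop:label} thus applies conditionally on $\mu$.

With probability at least $1-\delta/2$, the output $f$ has $d_\mu(f,h^*)\le\eps/2$. By a Chernoff bound and (P4), the probability that some $f\in H$ has both $d_p(f,h^*)>\eps$ and $d_\mu(f,h^*)\le\eps/2$ is at most $Me^{-n\eps/8}\le\delta/2$. This proves accuracy.

Mark the second run with primes. The seed used for correlated sampling is independent of the pair $(\widetilde R,\widetilde R')$. By Fact~\ref{fact:cs} and Propositions~\ref{prop:label} and~\ref{prop:pool}, the outputs differ with probability at most
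\[
2\E\bigl[\TV(\widetilde R,R(\mu))+\TV(R(\mu),R(\mu'))+\TV(R(\mu'),\widetilde R')\bigr]
\le2\Bigl(\frac\rho8+\frac\rho4+\frac\rho8\Bigr)=\rho .
\]
The runs share their indices, but this affects none of the three expectations. The outer terms each involve one run, and the middle term does not involve the indices.

(b) A valid learner with budget $(n,m)$ yields a known-marginal learner with $m$ examples: draw the $n-m$ unlabeled points $\mathbf u$ from $p$ as part of the seed. Accuracy is unchanged. To check replicability, fix $r$ and let $V(\mathbf u)$ be the vector of output probabilities given $\mathbf u$. Two runs agree with probability $\|\E V(\mathbf u)\|_2^2$ when their unlabeled points are independent. They agree with probability $\E\|V(\mathbf u)\|_2^2$ when these points are shared, and this is no smaller. Proposition~\ref{prop:soft} now gives $m\gtrsim m_*$.

The learner is also valid with budget $(n,n)$, since it can ignore labels. Fact~\ref{fact:z} with $d=\lfloor\log_2M\rfloor$ gives $n\gtrsim(\log M)^2/(\eps\rho^2)$. Finally $n\ge m\gtrsim\log(1/\delta)/\eps$, so $n\gtrsim n_*$.
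\end{proof}

\end{document}
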